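\documentclass[a4paper,11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption A}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Solve}{\mathrm{Solve}}

\begin{document}

\title{MC-BOX: Martingale Continuation Method for Families of Weighted Sum Problems with Box Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A family of $K$ nonconvex weighted sum problems that share a box and a set of smooth, bounded component functions is studied. Such families arise in local regression, where each prediction point has its own weights. We show that the cost of finding $\nu$-stationary points of all the problems is governed by an index $\Gamma$, which measures how well the weight vectors are reproduced by combinations of one another. The proposed method, MC-BOX (Martingale Continuation for BOX constraints), warm-starts the problems along a random walk with small drift. It needs $O(K+\Gamma\nu^{-2}\log^3(2K))$ full evaluations in expectation. For every family and all sufficiently small $\nu$, any randomized method with feasible queries needs $\Omega(\Gamma\nu^{-2})$ evaluations in high dimension. Analogous bounds hold for single-component evaluations if the weights are evenly spread. For a smooth kernel, a fixed bandwidth, a regular design and $p\geq3$ covariates, the leading cost of $K$ local fits on a grid is that of $K^{1-2/p}$ single fits. Projected gradient continuation in any fixed order can cost $K^{1-1/p}$.
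\end{abstract}

\textbf{Key words:} Weighted Finite Sums, Local Regression, Continuation Methods, Projected Gradient Methods, Oracle Complexity, Random Walks.

\textbf{MSC Classification:} 90C26, 90C31, 90C60, 90C15

\section{Introduction}\label{sec1}
The subject of this paper is a family of box-constrained problems that differ only in their weights,
\begin{equation}\label{problem}
\min_{x\in S}F_k(x):=\sum_{i=1}^N w_i^kf_i(x),\qquad k=1,\dots,K.
\end{equation}
Here $S\subset\R^n$ is a product of closed intervals, the functions $f_i$ are possibly nonconvex, and $w^1,\dots,w^K$ are given probability vectors. Throughout, each $f_i$ has an $L$-Lipschitz gradient and takes values in $[0,\Delta]$ on $S$. The goal is to find a $\nu$-stationary point of every problem in the family.

The case $K=1$ is treated by Kreji\'c, Krklec Jerinki\'c, Ostoji\'c and Vu\v{c}i\'cevi\'c \cite{asbox}, whose AS-BOX method combines projected directions with adaptive sample sizes. They motivate unequal weights by local regression, where the weights express the closeness of the training data to a new point. In that application every new point brings a new weight vector \cite{loess,locallik}, so the task is of the form \eqref{problem} with large $K$. The same holds for cross-validation and for the weighted sum approach to multiobjective optimization. The basic question is how much of the work can be shared.

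The cost of a single problem is well understood. Gradient methods need $O(L\Delta/\nu^2)$ iterations, which is optimal in high dimension \cite{carmon}. If at most $m$ weights are nonzero, recursive variance reduction needs $O(m+\sqrt m\,L\Delta/\nu^2)$ component gradients \cite{spider,sarah,proxsarah}. Matching unconstrained lower bounds are given in \cite{spider} for mean-squared smoothness and in \cite{peng} for individual smoothness. Solving the problems separately multiplies these costs by $K$.

The usual way of sharing work is continuation, in which each problem starts from the solution of the previous one \cite{allgower}. Complexity bounds are available for convex one-parameter paths \cite{giesen,ndiaye} and for growing strongly convex sums \cite{continual}. Bounds for Pareto front methods, with a different criticality measure, appear in \cite{custodio}. For a nonconvex family, a telescoping argument bounds the cost of continuation by the length of the path through the weights. We are not aware of a better bound, or of a lower bound that depends on the family.

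We introduce an index $\Gamma$ of the weight vectors and show that it determines the complexity of \eqref{problem}, up to logarithms, for small $\nu$. The algorithmic idea is that the objective is linear in the weights. Hence a random change of weights with mean zero does not increase the objective on average, however long the step is, and only the drift has to be paid for. Our method, MC-BOX, constructs a random walk that visits all the problems with small total drift. It evaluates the components at
\[
O\big(K+\Gamma\log^3(2K)\,L\Delta/\nu^2\big)
\]
points in expectation (Theorem~\ref{upper}). Conversely, for \emph{every} family and $\nu^2\le cL\Delta/K^8$, any randomized method with feasible queries needs $\Omega(\Gamma L\Delta/\nu^2)$ points in high dimension (Theorem~\ref{lower}). If single components are counted, both leading terms are multiplied by $\sqrt m$. The lower bound then requires weights of size $O(1/m)$ and a tolerance smaller by the factor $m^{1/4}$.

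For local regression with a smooth kernel, a fixed bandwidth, a regular design and a grid of targets in dimension $p\ge3$, the logarithms disappear. The optimal multiple of the single-problem cost is $K^{1-2/p}$, against $K^{1-1/p}$ for projected gradient continuation in any fixed order (Theorem~\ref{local}). For $p=2$ the multiple is polylogarithmic in $K$. Finally, for a fixed number $N\ge4$ of components with bounded gradients, the problems for \emph{all} probability vectors are solved with $O(\nu^{-(N-1)})$ evaluations, and this exponent is optimal (Theorem~\ref{all}). Separate solves on a grid give $O(\nu^{-(N+1)})$.

Several of our tools are borrowed. The halving recursion follows the cycle cover algorithm for the asymmetric traveling salesman problem \cite{fgm}. The hitting estimate is a form of the electrical resistance argument \cite{chandra,landim}. Martingales of probability measures also underlie stochastic localization \cite{eldan}. The lower bound uses hidden chains as in \cite{carmon}, with each link spread over the components in the spirit of \cite{spider,peng}. What is new there is the coupling of many chains through the weights.

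{\bf Paper organization.} Section~\ref{sec2} introduces the model and the index $\Gamma$. Section~\ref{sec3} treats continuation in a fixed order, and Section~\ref{sec4} presents and analyzes MC-BOX. Lower bounds are proved in Section~\ref{sec5}. The applications are in Section~\ref{sec6}, followed by conclusions in Section~\ref{sec7}.

{\bf Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\one$ for the vector of ones. Logarithms are to base 2. The letters $c$ and $C$ denote positive constants that may change between occurrences. They are absolute unless a dependence is indicated.

\section{Preliminaries}\label{sec2}
\begin{assumption}\label{A1}
On the box $S$, each $f_i$ is continuously differentiable, has an $L$-Lipschitz gradient, and satisfies $0\le f_i\le\Delta$.
\end{assumption}
Constants can be added to the components, so only their oscillation matters. It is always finite on a bounded box.

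For a probability vector $w$ let $F_w=\sum_iw_if_i$. With $\pi_S$ the projection onto $S$, put
\[
d_w(x):=L\big(\pi_S(x-\nabla F_w(x)/L)-x\big),\qquad d_k:=d_{w^k}.
\]
For $L=1$ this is the measure used in \cite{asbox}. A point $x\in S$ is \emph{$\nu$-stationary} for $F_w$ if $\|d_w(x)\|\le\nu$. Replacing $f_i$ by $\alpha f_i(\cdot/\rho)$ on $\rho S$ turns $(L,\Delta,\nu)$ into $(\alpha L/\rho^2,\alpha\Delta,\alpha\nu/\rho)$. Thus $L$ and $\Delta$ can be normalized freely, and $L\Delta/\nu^2$ does not change.

A method knows $S,L,\Delta,\nu$ and the weights, and it calls an oracle at points $x\in S$. The \emph{full oracle} returns $f_i(x)$ and $\nabla f_i(x)$ for all $i$. The \emph{component oracle} returns them for one index chosen by the method. For the component oracle, $m$ and $B$ denote numbers such that
\begin{equation}\label{flat}
\text{each $w^k$ has at most $m$ nonzero entries, all of them at most $B/m$.}
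\end{equation}
Necessarily $B\geq1$. For the full oracle, \eqref{flat} is not required, and all complexity bounds are to be read with $m=B=1$.

We now define the index. For $V\subset\{1,\dots,K\}$ with $|V|\ge2$, let $\mathcal Q(V)$ be the set of nonnegative matrices $(Q_{jk})_{j,k\in V}$ with zero diagonal and unit column sums. Put
\begin{equation}\label{gamma}
\gamma(V):=\min_{Q\in\mathcal Q(V)}\frac12\sum_{j\in V}\Big\|\sum_{k\in V}Q_{jk}w^k-w^j\Big\|_1,\qquad \Gamma:=1+\max_V\gamma(V),
\end{equation}
where $\gamma(V)=0$ if $|V|\le1$. Computing $\gamma(V)$ is a linear program, whose dual is as follows.

\begin{lemma}\label{dual}
For $|V|\ge2$,
\[
\gamma(V)=\max_{a^k\in[0,1]^N,\ k\in V}\ \sum_{k\in V}g_k,\qquad g_k:=\min_{j\in V\setminus\{k\}}\langle w^k,a^j-a^k\rangle .
\]
\end{lemma}
\begin{proof}
Let $\rho^j=\sum_kQ_{jk}w^k-w^j$. Minimizing column by column gives
\[
\sum_kg_k=\min_{Q\in\mathcal Q(V)}\sum_{j,k}Q_{jk}\langle w^k,a^j-a^k\rangle=\min_{Q\in\mathcal Q(V)}\sum_j\langle\rho^j,a^j\rangle .
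\]
By the minimax theorem we may maximize over the $a^j$ first, which gives $\sum_{i,j}\max\{\rho_i^j,0\}$. This equals $\frac12\sum_j\|\rho^j\|_1$, since $\sum_{i,j}\rho^j_i=0$.
\end{proof}

One can think of $a^k$ as the vector of component values at a solution of problem $k$. Then $g_k$ is the margin by which problem $k$ prefers its own solution to all the others, as in a proper scoring rule \cite{gneiting}. For example, $K\geq2$ weights with disjoint supports have $\Gamma=K+1$. The $N$ leave-one-out weights have $\Gamma\le3$, as a cyclic permutation in \eqref{gamma} shows.

We also need single-problem solvers whose cost is proportional to the decrease they achieve. The methods below are standard. The second is projected SARAH \cite{sarah,proxsarah} with a geometric epoch length \cite{geom}.

\begin{lemma}\label{solve}
Let Assumption A\ref{A1} hold. There is a procedure $\Solve(k,x)$ that, for $x\in S$, almost surely returns a $\nu$-stationary point $x^+$ of $F_k$, and whose expected number of calls is at most
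\begin{equation}\label{cost}
c_0+c_1\big(F_k(x)-\E F_k(x^+)\big).
\end{equation}
Here $(c_0,c_1)=(1,2L/\nu^2)$ for the full oracle and $(c_0,c_1)=(10m,360\sqrt m\,L/\nu^2)$ for the component oracle.
\end{lemma}
\begin{proof}
Normalize $L=1$. For $y\in S$ and any $v$, the direction $s=\pi_S(y-v)-y$ satisfies $\langle v,s\rangle\le-\|s\|^2$. With the full oracle, repeat $x\leftarrow x+d_k(x)$ until $\|d_k(x)\|\le\nu$. Each step decreases $F_k$ by at least $\nu^2/2$, which gives \eqref{cost}.

With the component oracle, let $q=\lceil\sqrt m\rceil$ and $\theta=q/(q+1)$. An epoch starts from $y_0$ and $v_0=\nabla F_k(y_0)$, and iterates
\[
s_t=\pi_S(y_t-v_t)-y_t,\qquad y_{t+1}=y_t+\tfrac12s_t,
\]
\[
v_{t+1}=v_t+\frac1q\sum_{i\in\mathcal N_t}\big(\nabla f_i(y_{t+1})-\nabla f_i(y_t)\big),
\]
where $\mathcal N_t$ consists of $q$ independent draws from $w^k$. The epoch ends at $y_T$, where $T$ is independent of the draws and $\Prob(T=t)=(1-\theta)\theta^t$ for $t\ge0$. Epochs are repeated until the exact gradient shows that the current point is $\nu$-stationary.

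Let $e_t=v_t-\nabla F_k(y_t)$. Smoothness and the independence of the draws give
\[
F_k(y_{t+1})\le F_k(y_t)-\tfrac18\|s_t\|^2+\tfrac14\|e_t\|^2,\qquad \E\|e_t\|^2\le\frac1{4q}\sum_{j<t}\E\|s_j\|^2 .
\]
Note that $\Prob(T>t)=\theta^{t+1}=q\,\Prob(T=t)$. Put $X_l=\sum_{t<l}\theta^{t+1}\E\|s_t\|^2$. The second inequality gives $\sum_{t<l}\theta^{t+1}\E\|e_t\|^2\le X_l/4$. The first then gives $X_l/16\le F_k(y_0)-\E F_k(y_{\min\{T,l\}})$. Since $\|d_k(y_t)\|\le\|s_t\|+\|e_t\|$, letting $l\to\infty$ yields
\[
q\,\E\|d_k(y_T)\|^2\le\tfrac52X_\infty\le40\big(F_k(y_0)-\E F_k(y_T)\big).
\]
Hence the expected decrease in an epoch is at least $q\nu^2/40$ times the probability that it ends at a point that is not $\nu$-stationary. We sum over the epochs and use the boundedness of $F_k$. The procedure terminates almost surely, and the expected number of epochs is at most $1+40(F_k(x)-\E F_k(x^+))/(q\nu^2)$. The first test costs $m$ calls, and an epoch with its final test costs at most $2q^2+m\le9m$ calls in expectation.
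\end{proof}

\section{Fixed Order: Classical Continuation}\label{sec3}
Classical continuation sets $x_k=\Solve(k,x_{k-1})$ for $k=1,\dots,K$. Its cost is determined by the path length
\[
\Lambda:=\sum_{k=1}^{K-1}\ell_k,\qquad \ell_k:=\tfrac12\|w^{k+1}-w^k\|_1 .
\]
The reason is that, under Assumption A\ref{A1}, any probability vectors $w,w'$ satisfy
\begin{equation}\label{tv}
F_{w'}(x)-F_w(x)\le\tfrac\Delta2\|w'-w\|_1,\qquad x\in S .
\end{equation}

\begin{theorem}\label{fixed}
Under Assumption A\ref{A1}, classical continuation makes at most $c_0K+c_1\Delta(1+\Lambda)$ calls in expectation. Conversely, let $K\ge2$, let all $\ell_k>0$, and let $\nu$ be sufficiently small. Then there are an instance satisfying Assumption A\ref{A1} and a starting point for which the full oracle version makes at least $\Lambda L\Delta/(32\nu^2)$ calls.
\end{theorem}
\begin{proof}
By \eqref{tv}, the decreases $F_k(x_{k-1})-F_k(x_k)$ sum to at most $\Delta(1+\Lambda)$. This proves the first claim.

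For the second, normalize $L=1$ and $\Delta=4$. Let $\chi^k$ be the indicator vector of $\{i:w_i^{k+1}>w_i^k\}$, and put $e^k=\chi^k-\langle w^k,\chi^k\rangle\one$. Then $\langle w^k,e^k\rangle=0$ and $\langle w^{k+1},e^k\rangle=\ell_k$. Define a piecewise linear curve $a:[0,X]\to[0,4]^N$ with $a(0)=3\cdot\one$. For $k=1,\dots,K-1$ in turn, it has three pieces with
\[
\text{increments}\quad e^k-\frac{\one}K,\ \ -\frac{\one}K,\ \ -e^k,\qquad\text{and lengths}\quad\frac1{2K\nu},\ \ \frac1{2K\nu},\ \ \frac{\ell_k}{2\nu}.
\]
Let $f_i(x)=\int_x^{x+1}a_i(t)\,dt$ on $S=[0,X-1]$, and let $x_0=0$. For small $\nu$, all pieces are longer than $4$ and Assumption A\ref{A1} holds.

Let $b_k$ be the point where the third piece of group $k$ begins, and put $b_0=1$ and $b_K=X$. Then $F_k'=-2\nu$ on $[b_{k-1}-1,b_k-1]$. For $k<K$, the derivative $F_k'$ rises linearly to zero on $[b_k-1,b_k]$. By induction, $x_k\in[b_k-1,b_k]$ for $k<K$, and $x_K\geq X-2$. So problem $k+1$ travels a distance of at least $\ell_k/(2\nu)-2\ge\ell_k/(4\nu)$, in steps of length at most $2\nu$. The total number of steps is at least $\Lambda/(8\nu^2)$.
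\end{proof}

\section{Random Order: MC-BOX method}\label{sec4}
In the example above, the solution of each problem is as bad as possible for the next one. This cannot be arranged if the next problem is drawn at random and its weight vector equals the current one on average. A walk with small drift may, however, stay for a long time among problems that are already solved. We therefore superpose such walks on nested subsets of the problems.

\subsection{The Algorithm}
A \emph{circulation} is a nonnegative square matrix in which the $j$th row and the $j$th column have equal sums for every $j$.

\begin{lemma}\label{circ}
For $|V|\ge2$ one can construct a circulation $Q$ on $V$ and a set $V'\subset V$ with $1\le|V'|\le|V|/2$ such that
\begin{equation}\label{circ1}
\sum_{j,k}Q_{jk}\le2|V|,\qquad\frac12\sum_j\Big\|\sum_kQ_{jk}(w^k-w^j)\Big\|_1\le3\gamma(V),
\end{equation}
\begin{equation}\label{circ2}
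\sum_{k\in V'}(Q_{jk}+Q_{kj})\ge\tfrac12\qquad\text{for all }j\in V\setminus V'.
\end{equation}
\end{lemma}
\begin{proof}
Start from a minimizer $Q$ in \eqref{gamma}, with residuals $\rho^j=\sum_kQ_{jk}w^k-w^j$ and row sums $o_j$. The entries of $\rho^j$ sum to $o_j-1$. Hence $\eta:=\frac12\sum_j|o_j-1|\le\gamma(V)$, and also $\eta\le|V|$. Moreover,
\[
\sum_kQ_{jk}(w^k-w^j)=\rho^j-(o_j-1)w^j,
\]
so the second expression in \eqref{circ1} is at most $\gamma(V)+\eta$.

Now add a flow of total mass $\eta$ in which each $j$ with $o_j<1$ sends $1-o_j$, and each $k$ with $o_k>1$ receives $o_k-1$. Both expressions in \eqref{circ1} grow by at most $\eta$, which proves \eqref{circ1}. The result is a circulation with zero diagonal and all row sums at least $1$.

Give the pair $\{j,k\}$ the weight $Q_{jk}+Q_{kj}$, so that every vertex has degree at least $2$. Split $V$ into two parts. While some vertex has weight less than $1/2$ to the other part, move it there. Each move increases the weight of the cut by more than $1$, so the process stops after at most $2|V|$ moves. Both parts are then nonempty, and we take the smaller one as $V'$.
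\end{proof}

\noindent{\bf Algorithm 1: MC-BOX} (\textbf{M}artingale \textbf{C}ontinuation - \textbf{BOX} constraints)
\begin{itemize}
\item[\textbf{S0}] \textit{Initialization.} Input: $x\in S$, the weights, $\Delta$, and $c_0,c_1$ from Lemma~\ref{solve}. Set $V=\{1,\dots,K\}$.
\item[\textbf{S1}] \textit{Termination.} If $V=\emptyset$, stop. If $V=\{k\}$, record $\Solve(k,x)$ as the answer to problem $k$ and stop.
\item[\textbf{S2}] \textit{Hierarchy.} Set $V_0=V$. For $r=0,1,\dots$, apply Lemma~\ref{circ} to $V_r$ to obtain a circulation $Q^r$ and a subset $V_{r+1}$, until a singleton $V_R$ is reached. Extend each $Q^r$ by zeros to $V\times V$.
\item[\textbf{S3}] \textit{Transition matrix.} Set
\[
\beta_r=c_0|V_r|+c_1\Delta\gamma(V_r),\quad Q=\sum_{r<R}\frac{Q^r}{\sqrt{\beta_r}},\quad\mu_j=\sum_kQ_{jk},\quad P_{jk}=\frac{Q_{jk}}{\mu_j}.
\]
Choose any $j\in V$.
\item[\textbf{S4}] \textit{Warm start.} Set $x=\Solve(j,x)$ and record $x$ as the answer to problem $j$.
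\item[\textbf{S5}] \textit{Weight update.} If at least half of the problems in $V$ have an answer, remove them from $V$ and go to S1. Otherwise draw $k$ with probability $P_{jk}$, set $j=k$ and go to S4.
\end{itemize}

We call the work between two executions of S1 a \emph{phase}. A problem may be solved several times within a phase. Steps S2 and S3 involve only the weights and make no oracle calls. Altogether they solve $O(\log^2(2K))$ linear programs of size polynomial in $K$ and $N$.

\subsection{Convergence analysis}
Fix a phase with $|V|\geq2$, and let $j_0,j_1,\dots$ be the Markov chain with transition matrix $P$. Define
\[
\Phi:=\sum_{r<R}\sqrt{\beta_r},\qquad\varepsilon(j):=c_0+\frac{c_1\Delta}2\Big\|\sum_kP_{jk}w^k-w^j\Big\|_1 .
\]
The number $\varepsilon(j)$ is the amount charged for a step from $j$. By \eqref{circ1} and the triangle inequality,
\begin{equation}\label{total}
\sum_j\mu_j\varepsilon(j)\le\sum_{r<R}\frac{2c_0|V_r|+3c_1\Delta\gamma(V_r)}{\sqrt{\beta_r}}\le3\Phi .
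\end{equation}
The key fact is that the walk reaches every problem at a small charge.

\begin{lemma}\label{hit}
The chain is irreducible. For every starting state and every $k\in V$, the hitting time $\tau_k=\min\{t\ge0:j_t=k\}$ satisfies
\[
\E\sum_{t<\tau_k}\varepsilon(j_t)\le48\Phi^2 .
\]
\end{lemma}
\begin{proof}
For $\phi:V\to\R$ let
\[
\En_r(\phi)=\frac12\sum_{j,l}Q^r_{jl}(\phi_j-\phi_l)^2,\qquad\En(\phi)=\sum_{r<R}\frac{\En_r(\phi)}{\sqrt{\beta_r}},
\]
and let $M_r=\max_{V_r}\phi$. If $M_r>M_{r+1}$, the maximum over $V_r$ is attained outside $V_{r+1}$. Then \eqref{circ2} gives $\En_r(\phi)\ge\frac14(M_r-M_{r+1})^2$. The same argument applies to minima. As $V_R$ is a singleton, summing over $r$ and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{osc}
(\max\phi-\min\phi)^2\le\Big(4\sum_{r<R}\sqrt{\En_r(\phi)}\Big)^2\le16\,\Phi\,\En(\phi).
\end{equation}
The matrix $Q$ is a circulation, so a set with no outgoing flow has no incoming flow. Its indicator has $\En=0$, and it is constant by \eqref{osc}. This proves irreducibility.

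Now let $\phi_j$ be the expectation in the statement for the starting state $j$. Then $\phi$ is finite and nonnegative, $\phi_k=0$, and $\phi_j-(P\phi)_j=\varepsilon(j)$ for $j\ne k$. Both the row sums and the column sums of $Q$ are the numbers $\mu_j$. Therefore, by \eqref{total},
\[
\En(\phi)=\sum_j\mu_j\phi_j\big(\phi_j-(P\phi)_j\big)=\sum_j\mu_j\phi_j\varepsilon(j)\le3\Phi\max\phi .
\]
Together with \eqref{osc}, this yields $(\max\phi)^2\le48\Phi^2\max\phi$.
\end{proof}

\begin{theorem}\label{upper}
Let Assumption A\ref{A1} hold. Then MC-BOX terminates almost surely with a $\nu$-stationary point of every problem in \eqref{problem}. Its expected number of oracle calls is at most
\[
C\Big(mK+\sqrt m\;\Gamma\log^3(2K)\,\frac{L\Delta}{\nu^2}\Big).
\]
If $\gamma(V)\le A|V|^\alpha$ for all $V$, where $A\ge1$ and $\alpha>0$, then $\Gamma\log^3(2K)$ can be replaced by $C_\alpha AK^\alpha$.
\end{theorem}
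\begin{proof}
Condition on the beginning of a phase with $|V|\geq2$. Let $j_0,\dots,j_\tau$ be the problems it visits, and let $x_{t+1}=\Solve(j_t,x_t)$. By irreducibility $\E\tau<\infty$. All values of $F_k$ are bounded, so expectations and sums can be exchanged below. The total decrease in the phase satisfies
\[
\sum_{t\le\tau}\big(F_{j_t}(x_t)-F_{j_t}(x_{t+1})\big)\le\Delta+\sum_{t<\tau}\big(F_{j_{t+1}}(x_{t+1})-F_{j_t}(x_{t+1})\big).
\]
Let $\mathcal F_t$ be the history up to the computation of $x_{t+1}$. It determines whether $t<\tau$, and $j_{t+1}$ is drawn afterwards. On the event $t<\tau$, linearity in the weights and \eqref{tv} give
\[
\E\big(F_{j_{t+1}}(x_{t+1})-F_{j_t}(x_{t+1})\mid\mathcal F_t\big)\le\frac\Delta2\Big\|\sum_kP_{j_tk}w^k-w^{j_t}\Big\|_1 .
\]
By \eqref{cost}, the expected cost of the phase is at most $c_0+c_1\Delta+\E\sum_{t<\tau}\varepsilon(j_t)$.

Fewer than half of the problems are visited before time $\tau$. So $\tau_k\ge\tau$ for more than half of the indices $k\in V$, and
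\[
\sum_{t<\tau}\varepsilon(j_t)\le\frac2{|V|}\sum_{k\in V}\sum_{t<\tau_k}\varepsilon(j_t).
\]
By Lemma~\ref{hit} and $|V_r|\le2^{-r}|V|$, the expected cost of the phase is at most
\[
c_0+c_1\Delta+96\Phi^2\le Cc_0|V|+Cc_1\Delta\Big(1+\Big(\sum_{r<R}\sqrt{\gamma(V_r)}\Big)^2\Big).
\]
This also covers $|V|=1$. The last factor is at most $\Gamma\log^2(2K)$ in general, and at most $C_\alpha A|V|^\alpha$ under the additional hypothesis. Each phase at least halves $|V|$, so there are at most $\log(2K)$ phases. Summing over them proves both bounds.
\end{proof}

\section{Lower bounds}\label{sec5}
We say that a family \emph{requires $M$ calls} if the following holds. Consider any randomized method that, on every instance satisfying Assumption A\ref{A1} and in every dimension, returns $\nu$-stationary points of all $K$ problems with probability at least $1/2$. Then on some instance its expected number of calls is at least $M$.

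\begin{theorem}\label{lower}
If $\nu^2\le cL\Delta/(K^8\sqrt{Bm})$, then the family \eqref{problem} requires
\[
c\,B^{-3/2}\sqrt m\;\Gamma\,\frac{L\Delta}{\nu^2}
\]
calls. In particular, if $\nu^2\le cL\Delta/K^8$, every family requires $c\,\Gamma L\Delta/\nu^2$ calls of the full oracle.
\end{theorem}

The hard instance gives each problem a private chain, whose height is proportional to its margin in Lemma~\ref{dual}. A selector variable opens at most one chain at a time, and it forces each problem into its own chain. We first construct the chains.

\subsection{The chains}
Let $x,x'\in S$ differ only in a set $J$ of coordinates, and let $D_J$ be the diameter of the corresponding factor of $S$. Then
\begin{equation}\label{gap}
\langle\nabla F_k(x),x-x'\rangle\le\|d_k(x)\|\big(D_J+\|\nabla_JF_k(x)\|/L\big).
\end{equation}
To see this, put $x^+=x+d_k(x)/L$ and restrict all vectors to $J$. The projection inequality gives $\langle\nabla F_k(x),x^+-x'\rangle\le\langle d_k(x),x'-x^+\rangle$. Adding $\langle\nabla F_k(x),x-x^+\rangle$ to both sides gives \eqref{gap}.

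Fix a smooth nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,1/2]$, $\psi=1$ on $[3/4,\infty)$ and $\psi'\le8$. Let $\omega=\max_k\|w^k\|$ for the component oracle, and $\omega=1$ for the full oracle. In both cases $m^{-1/2}\le\omega\le\min\{1,\sqrt{B/m}\}$. Given a set $V$ of problems and numbers $g_k\in(0,1]$ for $k\in V$, put
\[
v=76^2\,\omega m\nu^2,\qquad b=\sqrt{v\omega},\qquad T_k=\lfloor g_k/(32v)\rfloor .
\]

For $k\in V$, $1\le t\le T_k$ and $i$ in the support of $w^k$, introduce a block of $D$ variables $b\,\xi_{kti}/\sqrt D$, where $\xi_{kti}\in[-1,1]^D$. Each block has a hidden sign vector $\sigma_{kti}\in\{-1,1\}^D$. Let
\[
y_{kti}=\frac{\langle\sigma_{kti},\xi_{kti}\rangle}D,\qquad Y_{kt}=\sum_iw_i^ky_{kti},\qquad Y_{k0}=1,
\]
with $y_{kti}=0$ outside the support. For the full oracle we use a single block for each pair $(k,t)$, shared by all $i$, so that $y_{kti}=Y_{kt}$. The blocks with given $(k,t)$ form a \emph{stage}. Define
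\[
H_{ki}=v\sum_{t=1}^{T_k}\big(2-\psi(Y_{k,t-1})(1+y_{kti})\big).
\]

We have $\|\nabla y_{kti}\|\le1/b$ and $\|\nabla Y_{kt}\|\le\omega/b$. So the gradient of $H_{ki}$ has norm at most $17v/b$ in each stage. Its Hessian is block tridiagonal, with blocks of norm at most $Cv\omega/b^2$. Hence
\begin{equation}\label{H}
0\le H_{ki}\le g_k/16,\qquad\|\nabla H_{ki}\|\le4\sqrt{g_k/\omega},\qquad\|\nabla^2H_{ki}\|\le C .
\end{equation}
The instances have the form
\begin{equation}\label{instance}
f_i=\phi_i(u)+\sum_{k\in V}\psi(\lambda_k(u))\,H_{ki}.
\end{equation}
Here the selector $u$ is a multiple of one more block of box-constrained variables. The functions $\phi_i$ and $\lambda_k$ are smooth and do not depend on the signs.

\begin{lemma}\label{chain}
Let $L\ge1$ and $32v\le\min_kg_k$. Suppose that at most one $\lambda_k(u)$ exceeds $1/2$ at each $u$. Suppose also that, for all $D$ and all signs, the functions \eqref{instance} satisfy Assumption A\ref{A1} and
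\begin{equation}\label{select}
\|d_k(x)\|\le\nu\quad\Longrightarrow\quad\lambda_k(u)>3/4,\qquad k\in V.
\end{equation}
Then the family requires $cB^{-3/2}\sqrt m\,\nu^{-2}\sum_{k\in V}g_k$ calls.
\end{lemma}
\begin{proof}
We first show that $\|d_k(x)\|\le\nu$ implies $Y_{kt}\ge3/4$ for all $t$. By \eqref{select}, $F_k$ depends on chain $k$ through $v\sum_t(2-\psi(Y_{k,t-1})(1+Y_{kt}))$. Suppose that $t$ is the first index with $Y_{kt}<3/4$. The partial derivative with respect to $Y_{kt}$ then lies in $[-17v,-v]$. Moving this stage to $\xi_{kti}=\sigma_{kti}$ raises $Y_{kt}$ to $1$, so the left side of \eqref{gap} exceeds $v/4$. The stage has diameter at most $2b\sqrt m$, and the gradient in it has norm at most $17v\omega/b=17b$. Thus $\|d_k(x)\|>v/(76b\sqrt m)=\nu$, a contradiction.

Now draw all signs independently and uniformly. Run the method for at most $M=\sum_kT_k/(16\omega^2)$ calls against the following simulated oracle. Each chain $k$ has a current stage $t_k$, initially $1$, and all signs of earlier stages are revealed. A call with all $\lambda_k(u)\le1/2$ is answered exactly, since the answer does not involve the signs. A call with $\lambda_k(u)>1/2$ and $t_k>T_k$ is also answered exactly. Any other call has $\lambda_k(u)>1/2$ for one $k$, and it is treated as follows.
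\begin{itemize}
\item The vector $\sigma_{kt_ki}$ of the requested component is revealed, if there is one. For the full oracle, the single vector of the stage is revealed.
\item The answer is computed with the terms $t>t_k$ of the sum in $H_{ki}$ replaced by the constant $2$.
\item If the revealed blocks of stage $t_k$ now carry $w^k$-weight more than $1/4$, the whole stage is revealed and $t_k$ increases by one.
\end{itemize}

The answers depend only on revealed signs, so the other signs remain independent and uniform. Consider a query point or one of the $K$ returned points, and a block that is unrevealed when this point is chosen. By Hoeffding's inequality, $y_{kti}>1/4$ has probability at most $e^{-D/32}$. The numbers of points and of blocks do not depend on $D$. Hence, for large $D$, with probability at least $3/4$ none of these events occurs.

In that case all these points satisfy $Y_{kt}\le1/4+1/4$ for $t\ge t_k$. The replaced terms then equal $2$ and have zero gradient, so the simulated run coincides with the true run. By the Cauchy--Schwarz inequality, completing a stage takes more than $1/(16\omega^2)$ calls, and each call serves at most one chain. So after at most $M$ calls some chain has $t_k\le T_k$. A point returned for this problem has $Y_{kt_k}\le1/2$ and is not $\nu$-stationary.

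Thus the method succeeds within $M$ calls with probability at most $1/4$. It therefore makes more than $M$ calls with probability at least $1/4$, and its expected cost is at least $M/4$ for some choice of signs. Finally, $T_k\ge g_k/(64v)$ and $\omega^2v\le76^2B^{3/2}m^{-1/2}\nu^2$.
\end{proof}

\subsection{The selectors}
\begin{proof}[Proof of Theorem~\ref{lower}]
We first find a set $V$, vectors $a^k\in[0,1]^N$ and numbers $g_k\in[1/K,1]$ with
\[
\langle w^k,a^j-a^k\rangle\ge g_k\quad(j,k\in V,\ j\ne k),\qquad\sum_{k\in V}g_k\ge\Gamma/3 .
\]
If $\Gamma<3$, take a single problem with $a^k=0$ and $g_k=1$. Otherwise apply Lemma~\ref{dual} to a maximizing set in \eqref{gamma}, and discard the indices with $g_k<1/K$. The remaining sum is at least $\Gamma-2\geq\Gamma/3$.

Let $U=32K$ and $u\in[0,U]^V$, the actual variables being $\sqrt{K/\omega}\,u$. With $s=\sum_ku_k$, put
\[
\lambda_k=\frac{u_k}{1+s},\qquad\lambda_0=\frac1{1+s},\qquad\phi_i=2+\sum_{k\in V}\lambda_k(a_i^k-2).
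\]
At most one $\lambda_k$ exceeds $1/2$, and $0\le f_i\le3$.

Consider a function $\varphi=\sum_{k\in V}\alpha_k\lambda_k$ with $|\alpha_k|\le2$. Its derivatives in $u$ are $\partial_j\varphi=(\alpha_j-\varphi)/(1+s)$ and $\partial_{jl}\varphi=-(\partial_j\varphi+\partial_l\varphi)/(1+s)$. In the actual variables it follows that $\|\nabla\varphi\|\le4\sqrt\omega$ and $\|\nabla^2\varphi\|\le8\omega$. These bounds apply to $\phi_i$ and to $\lambda_k$. Together with \eqref{H}, they bound $\|\nabla^2f_i\|$ by an absolute constant $L_0\ge1$. We normalize $\Delta=3$ and $L=L_0$.

It remains to verify \eqref{select}. Fix $k\in V$. The derivative of $F_k$ with respect to $\lambda_j$ is
\[
\theta_j=\langle w^k,a^j\rangle-2+\psi'(\lambda_j)\sum_iw_i^kH_{ji},\qquad j\in V,
\]
and we put $\theta_0=0$. The last term is nonnegative, and it is at most $g_k/2$ for $j=k$. Hence $\theta_j-\theta_k\ge g_k/2$ for all $j\ne k$, including $j=0$, and $\theta_0-\theta_k\le2$.

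Suppose that $\lambda_k\le3/4$. Let $u'$ have entry $U$ at $k$ and zeros elsewhere, and let $\lambda'=\lambda(u')$. Both $\lambda$ and $\lambda'$ sum to one over $V\cup\{0\}$, so
\[
\sum_j\theta_j(\lambda_j-\lambda_j')=\sum_j(\theta_j-\theta_k)(\lambda_j-\lambda'_j)\ge\frac{(1-\lambda_k)g_k}2-\frac2{1+U}\ge\frac1{16K}.
\]
The derivative of $\lambda$ at $u$ in the direction $u'-u$ is $\frac{1+U}{1+s}(\lambda'-\lambda)$, and $\frac{1+U}{1+s}\ge1/K$. So the left side of \eqref{gap} is at least $1/(16K^2)$. The selector block has diameter at most $32K^2/\sqrt\omega$, and the gradient in it has norm at most $6$. Therefore $\|d_k(x)\|\ge\sqrt\omega/(608K^4)$.

If the constant in the condition on $\nu$ is small enough, this exceeds $\nu$, and also $32v\le1/K$. Lemma~\ref{chain} completes the proof.
\end{proof}

For weights with a Euclidean structure, a second selector allows much larger tolerances. We say that the weights are \emph{centered} at $z^1,\dots,z^K\in[0,1]^p$ if there are points $\zeta_i\in[-1,2]^p$ with $\sum_iw_i^k\zeta_i=z^k$ for all $k$.

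\begin{theorem}\label{lower2}
Let the weights be centered at points whose mutual distances are at least $\delta\in(0,1]$. If $\nu^2\le c_p\delta^2L\Delta/\sqrt{Bm}$, then the family requires $c_pB^{-3/2}\sqrt m\,K\delta^2L\Delta/\nu^2$ calls.
\end{theorem}
\begin{proof}
Use \eqref{instance} with all $K$ problems and $g_k=\delta^2/8$. Let $u\in[0,1]^p$, the actual variables being $u/\sqrt\omega$, and put
\[
\phi_i=\tfrac12\|u-\zeta_i\|^2,\qquad\lambda_k=1-2\|u-z^k\|^2/\delta^2 .
\]
The sets $\{\lambda_k>1/2\}$ lie in disjoint open balls of radius $\delta/2$. On them $\|\nabla_u\lambda_k\|\le2/\delta$ and $\|\nabla_u^2\lambda_k\|=4/\delta^2$. By \eqref{H}, Assumption A\ref{A1} holds with $\Delta=2p+1$ and an absolute constant $L\ge1$, and we normalize to these values.

Centering gives $\nabla_uF_k=u-z^k+e$, where $\|e\|\le8\cdot\frac2\delta\cdot\frac{\delta^2}{128}=\delta/8$. In terms of $u$, the projected gradient step has step size $\omega/L\le1$, and the point $u-\frac\omega L(u-z^k)$ lies in the cube. Since the projection is nonexpansive,
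\[
\|d_k(x)\|\ge\sqrt\omega\,\big(\|u-z^k\|-\delta/8\big).
\]
If $\lambda_k\le3/4$, then $\|u-z^k\|\ge\delta/\sqrt8$, and so $\|d_k(x)\|\ge\sqrt\omega\,\delta/5$. For small $c_p$ this exceeds $\nu$, and $32v\le g_k$. Lemma~\ref{chain} now applies.
\end{proof}

\section{Smooth Families: Local Regression}\label{sec6}
We now estimate the index for weights that depend smoothly on a parameter.

\begin{assumption}\label{A2}
There are a convex set $Z\subset[0,1]^p$ and a $C^2$ map $w(\cdot)$ from $Z$ to the probability vectors such that $w^k=w(z^k)$ with $z^k\in Z$. For some $A\ge1$, both $\sum_i\|\nabla w_i\|$ and $\sum_i\|\nabla^2w_i\|$ are at most $A$ on $Z$.
\end{assumption}

\begin{lemma}\label{smooth}
Let Assumption A\ref{A2} hold with $p\ge2$. Then $\gamma(V)\le C_pA|V|^{1-2/p}$ for every $V$.
\end{lemma}
\begin{proof}
Take optimal $a^k$ in Lemma~\ref{dual}, and consider only the indices with $g_k>0$. The functions $\varphi_k(z)=\langle w(z),a^k\rangle$ have gradients and Hessians of norm at most $A$. Let $b^k=\nabla\varphi_k(z^k)$. For $j\ne k$,
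\begin{align*}
g_j+g_k&\le\big(\varphi_j(z^k)-\varphi_j(z^j)\big)+\big(\varphi_k(z^j)-\varphi_k(z^k)\big)\\
&\le\langle b^j-b^k,z^k-z^j\rangle+A\|z^k-z^j\|^2\le A\|\hat z^k-\hat z^j\|^2,
\end{align*}
where $\hat z^k=z^k-b^k/(2A)$. This change of variables is Minty's \cite{minty}. It follows that the open balls with centers $\hat z^k$ and radii $\sqrt{g_k/(2A)}$ are disjoint. They lie in $[-3/2,5/2]^p$, so comparing volumes gives $\sum_k(g_k/A)^{p/2}\le C_p$. H\"older's inequality completes the proof.
\end{proof}

In local regression with design points $\zeta_i\in[-1,2]^p$ and bandwidth $h\le1$, the target $z\in[0,1]^p$ has the weights
\[
w_i(z)=\frac{\kappa((z-\zeta_i)/h)}{\sum_j\kappa((z-\zeta_j)/h)}.
\]
We take $\kappa\ge0$ of class $C^2$ and supported in the unit ball. The tricube kernel is an example. We call the design \emph{regular} if, for every $z$, at most $m$ design points lie within distance $h$ of $z$ and the denominator is at least $m/B_0$.

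\begin{theorem}\label{local}
Let Assumption A\ref{A1} hold, let $p\ge2$, and let the design be regular. The constants below depend only on $p,\kappa$ and $B_0$.
\begin{itemize}
\item[a)] For any $K$ targets and $p\ge3$, the expected number of calls of MC-BOX is at most
\[
C\big(mK+\sqrt m\;h^{-2}K^{1-2/p}\,L\Delta/\nu^2\big).
\]
For $p=2$ the second term is multiplied by $\log^3(2K)$.
\item[b)] Suppose that $K\ge\max\{2,h^{-p}\}$, that the targets are at least $K^{-1/p}$ apart, and that $\sum_iw_i^k\zeta_i=z^k$ for all $k$. Then the required number of calls is at least
\begin{align*}
&c\sqrt m\;h^{-2}K^{1-2/p}\,L\Delta/\nu^2&&\text{if }\ \nu^2\le cL\Delta/(K^8\sqrt m),\\
&c\sqrt m\;K^{1-2/p}\,L\Delta/\nu^2&&\text{if }\ \nu^2\le cL\Delta/(K^{2/p}\sqrt m).
\end{align*}
Moreover, every order of the targets has $\Lambda\ge K^{1-1/p}/(8h)$.
\end{itemize}
\end{theorem}
\begin{proof}
By the quotient rule, Assumption A\ref{A2} holds with $A=Ch^{-2}$. Also, \eqref{flat} holds with $B=B_0\max\kappa$. Part a) follows from Lemma~\ref{smooth} and Theorem~\ref{upper}.

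For b), let $\delta=K^{-1/p}\le h$. For $j\ne k$,
\[
\|z^j-z^k\|=\Big\|\sum_i(w_i^j-w_i^k)(\zeta_i-z^k)\Big\|\le\|w^j-w^k\|_1\big(h+\|z^j-z^k\|\big).
\]
Hence $\|w^j-w^k\|_1\ge\delta/(2h)$, which gives the bound on $\Lambda$. In Lemma~\ref{dual}, use the quadratic score
\[
a_i^k=\frac23+\frac m{3B}\big(\|w^k\|^2-2w_i^k\big)\in[0,1].
\]
The vector $w^j-w^k$ has at most $2m$ nonzero entries, so
\[
\langle w^k,a^j-a^k\rangle=\frac m{3B}\|w^j-w^k\|^2\ge\frac{\|w^j-w^k\|_1^2}{6B}\ge\frac{\delta^2}{24Bh^2}.
\]
Thus $\Gamma\ge ch^{-2}K^{1-2/p}$. The two lower bounds now follow from Theorems~\ref{lower} and~\ref{lower2}.
\end{proof}

{\bf Remark 1.} The hypotheses of b) hold for an even kernel and a regular grid of $K\geq\max\{2,h^{-p}\}$ targets, if the design is a sufficiently fine lattice in $[-1,2]^p$ that contains them. For fixed $h$ and $p\ge3$, the bounds then match up to constants whenever $\nu^2\le cL\Delta/(K^{2/p}\sqrt m)$. For larger $\nu$, the cost in a) is $O(mK)$, which is the order of the cost of computing one gradient per problem.

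We end with the problem of solving for all weight vectors at once. Since $N$ is fixed here, the two oracles differ only by a constant factor.

\begin{theorem}\label{all}
Fix $N\ge3$, $L$, $\Delta$ and $G$. Let Assumption A\ref{A1} hold, and let $\|\nabla f_i\|\le G$ on $S$. As $\nu\to0$, one can assign a $\nu$-stationary point of $F_w$ to every probability vector $w$ with an expected number of calls of order
\[
\nu^{-2}\log^3(1/\nu)\quad\text{if }N=3,\qquad\nu^{-(N-1)}\quad\text{if }N\ge4 .
\]
If $G\ge C_N\sqrt{L\Delta}$, this task requires $\Omega(\nu^{-(N-1)})$ calls.
\end{theorem}
\begin{proof}
Let $p=N-1$ and $w(z)=(z,1-\sum_jz_j)$ on $Z=\{z\ge0:\sum_jz_j\le1\}$. Assumption A\ref{A2} holds with $A=2p$. We have $\|d_w(x)-d_{w'}(x)\|\le G\|w-w'\|_1$. So it suffices to solve, with tolerance $\nu/2$, the problems in a net of $K=O(\nu^{-p})$ weight vectors. Theorem~\ref{upper} and Lemma~\ref{smooth} give the upper bounds, because $K^{1-2/p}\nu^{-2}=O(\nu^{-p})$.

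The weights $w(z)$ are centered at $z$, with the vertices of $Z$ as the points $\zeta_i$. Apply Theorem~\ref{lower2}, for the full oracle, to $K\ge c_p\delta^{-p}$ points of $Z$ with separation $\delta=C_p\nu/\sqrt{L\Delta}$. By \eqref{H} with $\omega=1$, the component gradients of that instance are at most $C_N\sqrt{L\Delta}$.
\end{proof}

\section{Conclusions}\label{sec7}
For smooth bounded components, feasible queries and small tolerance, the dimension-free full oracle complexity of any family of $K$ weighted sum problems is $\Gamma L\Delta/\nu^2$, up to a factor $O(\log^3(2K))$. For evenly spread weights, the component oracle complexity is $\sqrt m$ times larger. The index $\Gamma$ can be polynomially smaller than the length of every path through the weights. MC-BOX attains it by choosing the next problem at random with small drift.

Three questions remain open: the exact logarithmic factor, the complexity of a general family at moderate tolerances, and the component oracle complexity for very uneven weights. Our results count oracle calls only. The practical cost of the linear programs and the numerical behavior of the method have not been studied here.

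\end{document}
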